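# Redundant covariates in varying-coefficient functional linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Varying-coefficient functional linear regression lets the intercept and slope function depend on a scalar covariate, in order to predict better than a global model that ignores the covariate. We ask how large this gain is when the mean and covariance of the predictor process also depend on the covariate. For almost every small smooth perturbation of a smooth design, the gain is zero for all coefficient functions. Moreover, ordinary functional principal component regression, which never sees the covariate, attains the minimax rate $n^{-2\nu/(2\nu+1)}$ of the varying-coefficient model, where $\nu$ is the smoothness in the covariate. For predictors whose amplitude is modulated by the covariate, we give a necessary and sufficient condition for the gain to vanish for all slopes. Under Weierstrass-type modulation the global estimator is consistent, even from two noisy measurements per subject, but its worst-case error has exact order $(\log\log n)^{-2\nu}$.

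## 1. Introduction

The functional linear model predicts a response $Y$ from a random trajectory $X\in L^2[0,1]$ by an affine functional
$$b_0+\int_0^1 b(s)X(s)\,ds. \tag{1.1}$$
The slope is commonly estimated by truncating a functional principal component (FPC) expansion (Yao, Müller and Wang (2005)). When the model is correct, optimal rates are known; see Hall and Horowitz (2007) and Cai and Yuan (2012) for complete trajectories, and Yan and Yao (2026) for discretely observed ones.

When a scalar covariate $Z$ is also recorded, Cardot and Sarda (2008) and Wu, Fan and Müller (2010) replace this *global* model by the varying-coefficient model
$$E(Y\mid X,Z)=\alpha(Z)+\int_0^1\beta(Z,s)X(s)\,ds. \tag{1.2}$$
Two features of the latter paper suggest our question. It allows the mean and the principal components of $X$ to move smoothly with $Z$, and it judges (1.2) by the gain in prediction error over a global fit that discards $Z$. In its simulations $X$ is independent of $Z$, so the gain is positive whenever the regression function depends on $Z$. *What becomes of the gain when the principal components do move?*

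Since $b$ has one argument and $\beta$ has two, one expects (1.2) to remain the much larger model. We show that the two models can have the same closure. For almost every design in a natural smooth family, global FPC regression is even minimax rate optimal for (1.2). For amplitude-modulated predictors we determine exactly when the gain vanishes for all slopes, and we give matching bounds on the approximation error under a roughness condition. We are not aware of an earlier treatment of this question.

The closest ideas come from other problems. Delaigle and Hall (2012) and Berrendero, Cuevas and Torrecilla (2018) show that linear functionals can recover a class label from a mean shift lying outside a reproducing kernel Hilbert space. Here they must recover every product of a function of $Z$ with a score of $X$. Agarwal et al. (2021) and Whiteley, Gray and Rubin-Delanchy (2022) study how principal components capture nonlinear latent structure as the dimension grows. The mechanism behind Theorem 1 resembles random features (Rahimi and Recht (2007), Rudi and Rosasco (2017)), although our features belong to one fixed predictor process and are not chosen by the statistician. Lemma 3 is a Sobolev analogue of the principle that roughness of a path determines derivatives with respect to it (Hairer and Pillai (2013), Friz and Shekhar (2013)).

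Section 2 defines the gain, the estimator and the designs. Section 3 states the results, Section 4 gives examples and Section 5 concludes. All proofs are in the Appendix.

## 2. Global regression under a varying-coefficient model

### 2.1. Designs and the prediction gain

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\mathbb H=L^2[0,1]$, and $\|h\|_P=(Eh^2)^{1/2}$ for a random variable $h$. The Sobolev space of order $u$ on $[0,1]$, for real or Hilbert-valued functions, is denoted by $H^u$. The following condition holds throughout.

**[A1]** The observations are independent copies of
$$X=\sum_{m=0}^M\zeta_m\psi_m(Z),\qquad Y=f+\epsilon,\qquad f=\alpha(Z)+\langle\beta(Z),X\rangle,$$
where $M\le\infty$ and $\zeta_0=1$. The variables $Z\sim U[0,1]$, $\zeta_m\sim N(0,1)$ for $m\ge1$, and $\epsilon\sim N(0,\sigma^2)$ with $\sigma>0$ are independent. The functions $\alpha:[0,1]\to\mathbb R$ and $\beta:[0,1]\to\mathbb H$ are bounded and measurable. The *design* $\Psi=(\psi_m):[0,1]\to\ell^2(\mathbb H)$ belongs to $H^1$.

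Thus, given $Z=z$, the predictor is Gaussian with mean $\psi_0(z)$ and covariance $\sum_{m\ge1}\psi_m(z)\otimes\psi_m(z)$. For $\lambda\ge0$, define
$$\Delta_\lambda(f)=\inf_{b\in\mathbb H}\big\{\operatorname{var}(f-\langle b,X\rangle)+\lambda\|b\|^2\big\}. \tag{2.1}$$
Then $\Delta_0(f)$ is the *gain*: the amount by which (1.2) improves on the best prediction error approachable with (1.1). The behaviour of $\Delta_\lambda(f)$ as $\lambda\downarrow0$ shows how large a global slope is needed to come close to that best error.

For an integer $\nu\ge1$, let $\mathcal F_\nu$ consist of all $f$ with $\|\alpha\|_{H^\nu}\le1$ and $\|\beta\|_{H^\nu}\le1$, and let $\mathcal F_\nu^0$ be the subclass with $\alpha=0$. No smoothness in $s$ is required. The twice differentiable slopes of Wu, Fan and Müller (2010) correspond to $\nu=2$.

### 2.2. The global estimator

Let $\mu_X,\mu_Y$ be the unconditional means, $G$ the unconditional covariance operator of $X$, and $C_{XY}=\operatorname{cov}(Y,X)$. Given estimates of these, let $(\hat\rho_m,\hat v_m)$ be the eigenpairs of $\hat G$. Global FPC regression with threshold $\lambda>0$ is
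$$\hat b=\sum_{m:\,\hat\rho_m\ge\lambda}\frac{\langle\hat C_{XY},\hat v_m\rangle}{\hat\rho_m}\hat v_m,\qquad \hat f(x)=\hat\mu_Y+\langle\hat b,x-\hat\mu_X\rangle. \tag{2.2}$$
For a new subject with complete trajectory $X^*$ and regression value $f^*$, its error is
$$\mathrm{MSPE}=E\{(\hat f(X^*)-f^*)^2\mid\text{data}\}.$$
The covariate is used neither in training nor in prediction.

When the training trajectories are fully observed, we use sample moments. We also consider sparse training data.

**[A2]** Only $Y_i$ and $(S_{il},U_{il})$, $l=1,2$, are observed, where $U_{il}=X_i(S_{il})+\varepsilon_{il}$. The times are uniform on $[0,1]$, the errors are i.i.d. with mean zero and finite variance, and all are independent of each other and of everything else. Also, $\sup_sEX(s)^4<\infty$ and $\|X(s)-X(t)\|_P\le C|s-t|^\gamma$ for some $\gamma>0$.

In this case, divide $[0,1]$ into $Q=\lceil n^{1/(2\gamma+2)}\rceil$ equal cells, and let $K_{il}$ be $Q$ times the indicator of the cell containing $S_{il}$. Estimate $EY$, $EX$, $E(YX)$ and $E(X\otimes X)$ by the averages of
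$$Y_i,\qquad U_{i1}K_{i1},\qquad Y_iU_{i1}K_{i1},\qquad U_{i1}U_{i2}\,K_{i1}\otimes K_{i2},$$
symmetrizing the last. Subtracting products of estimated means gives $\hat C_{XY}$ and $\hat G$. Under [A2] we always take $\lambda=n^{-\kappa}$ with $0<\kappa<\gamma/(2\gamma+2)$.

### 2.3. Two families of designs

The first family perturbs a given design at random. Let $(e_j)$ and $(\phi_l)$ be the real orthonormal trigonometric bases of $L^2[0,2]$ and $L^2[0,1]$, ordered by frequency.

**[A3]** For an integer $p\ge3$ and some $\delta>0$,
$$\psi_m(z)=\psi_m^0(z)+\delta\sum_{j,l\ge1}\{(m+1)^2jl\}^{-p}\,\eta_{mjl}\,e_j(z)\phi_l,\qquad 0\le m\le M,$$
where the fixed design $\Psi^0$ satisfies $\sum_m(m+1)^{8p}\|\psi_m^0\|_{H^{2p}}^2<\infty$.

The $\eta_{mjl}$ are independent standard normal numbers. They are drawn once and then held fixed, and "almost every design" refers to this draw. Any smooth design of finite rank can serve as $\Psi^0$. The perturbation is as small and as smooth as we wish, according to the choice of $\delta$ and $p$.

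In the second family the covariate acts on the amplitude of the trajectories.

**[A4]** $X(s)=e^{Za(s)}W(s)$, where $a$ is a fixed continuous function and $W$ is a centred Gaussian process independent of $Z$. The reproducing kernel Hilbert space of $W$ is $H^r$, up to equivalence of norms, for an integer $r\ge1$.

The Ornstein–Uhlenbeck process has $r=1$, and Matérn processes provide every $r$. These designs satisfy the smoothness condition [A0] of Wu, Fan and Müller (2010) for every continuous $a$. Since $E(X\mid Z)=0$, an intercept simply adds $\operatorname{var}\alpha(Z)$ to $\Delta_\lambda$, so we take $\alpha=0$ under [A4]. For rates we use a further condition.

**[A5]** There are $0<\tau<1$ and $c,C>0$ such that $c|I|^\tau\le\max_Ia-\min_Ia\le C|I|^\tau$ for all closed intervals $I\subset[0,1]$.

This holds for the Weierstrass function $\sum_{j\ge1}q^{-j\tau}\sin(q^js)$ with $q$ large (Falconer (2003), Example 11.3). We put
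$$\theta=1-\tau/r.$$

## 3. Asymptotic properties

**Theorem 1 (Optimality of global regression).** *Assume [A3] and $2\le\nu\le p-1$. For almost every design, the following hold.*

(a) *$\Delta_0(f)=0$ for all $\alpha$ and $\beta$, and $\sup_{f\in\mathcal F_\nu}\Delta_\lambda(f)=O(\lambda^{2\nu/(4p-1)})$ as $\lambda\to0$.*

(b) *With fully observed trajectories and $\lambda=n^{-(4p-1)/(2\nu+1)}$, uniformly over $\mathcal F_\nu$,*
$$\mathrm{MSPE}=O_p\big(n^{-2\nu/(2\nu+1)}\big).$$

(c) *No predictor has a faster rate uniformly over $\mathcal F_\nu$, even if it is given the design and the covariates of all subjects, including the new one.*

(d) *Under [A2], $\mathrm{MSPE}=O_p(n^{-2\nu\kappa/(4p-1)})$ uniformly over $\mathcal F_\nu$.*

The exceptional set of designs does not depend on $(\alpha,\beta)$, so the coefficients may be chosen after the design. For modulated designs there is an explicit criterion.

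**Theorem 2 (Dichotomy for modulated designs).** *Assume [A4].*

(a) *If $a\in H^r(I)$ for some open interval $I$, then $\Delta_0(f)>0$ unless $\beta(z,s)$ agrees almost everywhere on $[0,1]\times I$ with a function of $s$ alone.*

(b) *If there is no such interval, then $\Delta_0(f)=0$ for every $\beta$.*

Under [A5], each additional power of $z$ in the slope multiplies the approximation exponent by $\theta$.

**Theorem 3 (Order of the penalized gain).** *Assume [A4] and [A5], and let $\lambda\to0$.*

(a) *For every slope $\beta(z)=\sum_{j=0}^kz^j\beta_j$ with $\beta_j\in\mathbb H$ and $\beta_k\ne0$,*
$$\Delta_\lambda(f)\asymp\lambda^{\theta^k}.$$

(b) *For every $\nu\ge1$,*
$$\sup_{f\in\mathcal F_\nu^0}\Delta_\lambda(f)\asymp\{\log\log(1/\lambda)\}^{-2\nu}.$$

**Theorem 4 (Prediction under rough modulation).** *Assume [A4] and [A5].*

(a) *For the slopes of Theorem 3(a), with fully observed trajectories and $\lambda=n^{-2r/(2r\theta^k+1)}$,*
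$$\mathrm{MSPE}=O_p\big(n^{-2r\theta^k/(2r\theta^k+1)}\big).$$

(b) *Under [A2], or with fully observed trajectories and $\lambda=n^{-\kappa}$, $0<\kappa<1/2$, we have $\mathrm{MSPE}=O_p\{(\log\log n)^{-2\nu}\}$ uniformly over $\mathcal F^0_\nu$.*

(c) *There are $c>0$ and $f_n\in\mathcal F_\nu^0$ for which the estimators in (b) satisfy $\mathrm{MSPE}\ge c(\log\log n)^{-2\nu}$ with probability tending to one. With fully observed trajectories, this holds simultaneously for all thresholds $\lambda>0$.*

**Remark 1.** Using $Z$ restores polynomial rates in Theorem 4(b). If $k_\nu$ is the reproducing kernel of $H^\nu$, then $f=\langle\beta,k_\nu(Z,\cdot)X\rangle_{H^\nu}$. For fully observed trajectories, Proposition 1(b) below, applied to the predictor $k_\nu(Z,\cdot)X$, gives the rate $n^{-\kappa}$ for every $\kappa<1/2$.

## 4. Examples

**Example 1 (A perturbed simulation design).** At a fixed response time, the simulation model of Wu, Fan and Müller (2010) has the form
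$$X=\sum_{m=0}^3\zeta_m\psi_m,\qquad f=(1+Z)\{\alpha_0+\langle\beta_0,X-\psi_0\rangle\},$$
with fixed $\psi_m$ and with $\beta_0$ in the span of $\psi_1,\psi_2,\psi_3$. Choose smooth orthonormal $v_0,\dots,v_3$ orthogonal to all $\psi_m$, and replace $X$ by $\sum_m\zeta_m(\psi_m+\delta Zv_m)$. This leaves $f$ unchanged, but now $Z\zeta_m=\langle v_m/\delta,X\rangle$. Hence the global model holds exactly for every $\delta>0$. The interactions are stored in principal components of small variance. Theorem 1 shows that a typical perturbation stores all interactions at once, efficiently enough for optimal estimation.

**Example 2 (Ornstein–Uhlenbeck predictors).** Let $W$ be an Ornstein–Uhlenbeck process. If $a(s)=s$, the quadratic variation of $X$ determines $Z$, yet the gain is positive for every slope that varies with $z$. Recoverability of $Z$ from $X$ is therefore not sufficient for redundancy. If instead $a$ satisfies [A5] with $\tau=1/2$, and so is about as rough as the trajectories, the gain is zero for every slope. Theorem 4(a) then gives the rates $n^{-2/3}$, $n^{-1/2}$, $n^{-1/3}$ and $n^{-1/5}$ for slopes of degree $0,1,2$ and $3$ in $z$.

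## 5. Concluding remarks

The value of the covariate depends on how it moves the predictor process. Under smooth modulation it is needed for consistency. Under Weierstrass-type modulation it is not, but it improves a doubly logarithmic rate to a polynomial one. For the designs of Theorem 1, with complete trajectories, it does not improve the rate at all.

These are asymptotic statements, and they do not conflict with finite-sample gains. In particular, the constants in Theorem 1 deteriorate as $\delta\to0$. As in Theorem 2 of Wu, Fan and Müller (2010), the trajectory of the new subject is fully observed. We have treated scalar responses and conditionally Gaussian predictors, and we do not claim that the rates in Theorems 1(d) and 4(a) are optimal.

## Appendix: Auxiliary results and proofs

Positive constants $c,C$ may change from line to line and may depend on the design, $\sigma$ and $\nu$. They depend on $k$ and $\beta$ only where this is stated. We use the following published results.

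(i) If $V_1,\dots,V_n$ are i.i.d. vectors with $\|V_1\|^2\le L$ and $\|E(V_1\otimes V_1)\|\le1$, then
$$E\Big\|n^{-1}\sum_iV_i\otimes V_i-E(V_1\otimes V_1)\Big\|\le C(L\log n/n)^{1/2}$$
whenever the right side is below one (Rudelson and Vershynin (2007), Theorem 3.1). The constant is absolute, so the bound extends to separable Hilbert spaces by projection.

(ii) For an $N_1\times N_2$ standard Gaussian matrix with $N_1\le N_2$, each of the events $s_{\max}>\sqrt{N_2}+\sqrt{N_1}+t$ and $s_{\min}<\sqrt{N_2}-\sqrt{N_1}-t$ has probability at most $e^{-t^2/2}$ (Davidson and Szarek (2001), Theorem II.13).

(iii) In the model $Y=\alpha(Z)+\epsilon$ with $\|\alpha\|_{H^\nu}\le1$, there is $c>0$ such that $\liminf_n\inf_{\hat\alpha}\sup_\alpha P(\|\hat\alpha-\alpha\|^2\ge cn^{-2\nu/(2\nu+1)})>0$ (Stone (1982)).

(iv) The $L^2$ projection of $g\in H^\nu$ onto polynomials of degree $k\ge1$ has error at most $Ck^{-\nu}\|g\|_{H^\nu}$ (Canuto and Quarteroni (1982)). This extends coordinatewise to Hilbert-valued $g$.

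Put $\mathcal N(\lambda)=\operatorname{tr}\{G(G+\lambda)^{-1}\}$. The operator inside the trace is dominated both by the identity and by $G/\lambda$. Hence, for any orthogonal projection $\Pi$,
$$\mathcal N(\lambda)\le\dim\ker\Pi+\lambda^{-1}E\|\Pi X\|^2. \tag{A.1}$$

**Lemma 1.** *For $\lambda>0$, with the maximum taken over non-constant $h\in L^2(P)$,*
$$\Delta_\lambda(f)=\max_h\frac{\operatorname{cov}(f,h)^2}{\operatorname{var}h+\lambda^{-1}\|\operatorname{cov}(h,X)\|^2}.$$

*Proof.* For every $b$,
$$\operatorname{cov}(f,h)=\operatorname{cov}(f-\langle b,X\rangle,h)+\langle b,\operatorname{cov}(h,X)\rangle,$$
so the Cauchy–Schwarz inequality bounds the ratio by $\Delta_\lambda(f)$. The infimum in (2.1) is attained at $b_\lambda=(G+\lambda)^{-1}C_{XY}$, and $h_\lambda=f-\langle b_\lambda,X\rangle$ satisfies $\operatorname{cov}(h_\lambda,X)=\lambda b_\lambda$. Taking $h=h_\lambda$ gives equality, unless $h_\lambda$ is constant, in which case both sides vanish. ∎

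The next two results are of a standard type; compare Caponnetto and De Vito (2007) and Dicker, Foster and Hsu (2017). We need versions that allow unbounded predictors, misspecification and $\lambda\ll1/n$.

**Lemma 2.** *If $\hat G+\lambda\succeq(G+\lambda)/2$, then*
$$D:=\|(G+\lambda)^{1/2}(\hat b-b_\lambda)\|\le2\sqrt\lambda\,\|b_\lambda\|+4\|(G+\lambda)^{-1/2}(\hat C_{XY}-\hat Gb_\lambda)\|.$$

*Proof.* Let $\hat P$ project onto the eigenfunctions retained in (2.2), and put $y=\hat C_{XY}-\hat Gb_\lambda$. Then $\hat b-b_\lambda=-(1-\hat P)b_\lambda+\hat G^{-1}\hat Py$, whence
$$\|(\hat G+\lambda)^{1/2}(\hat b-b_\lambda)\|\le\sqrt{2\lambda}\,\|b_\lambda\|+2\|(\hat G+\lambda)^{-1/2}y\|.$$
By hypothesis, each replacement of $\hat G$ by $G$ costs at most a factor $\sqrt2$. ∎

**Proposition 1.** *Let $0<\lambda=\lambda_n\le1$ and $\mathcal N=\mathcal N(\lambda)$.*

(a) *Suppose that trajectories are fully observed, $\Psi\in H^u$ for an integer $u\ge1$, and $\mathcal N^{1-1/(2u)}\lambda^{-1/(2u)}\log n/n\to0$. Then, uniformly in $f$,*
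$$\mathrm{MSPE}=O_p\{\Delta_\lambda(f)+(1+\mathcal N)/n\}.$$

(b) *If the errors of $\hat\mu_X,\hat\mu_Y,\hat C_{XY}$ and $\hat G$ are $o_p(\lambda)$ in norm, then $\mathrm{MSPE}=O_p\{\Delta_\lambda(f)+\lambda\}$. Hypothesis and conclusion hold uniformly over $\mathcal F_\nu$ under [A2], and also for fully observed trajectories with $\lambda=n^{-\kappa}$, $0<\kappa<1/2$.*

*Proof.* In both cases,
$$\mathrm{MSPE}\le2\Delta_\lambda(f)+2D^2+\big(\hat\mu_Y-\mu_Y-\langle\hat b,\hat\mu_X-\mu_X\rangle\big)^2. \tag{A.2}$$

(a) By translation equivariance, assume $EX=0$ and $EY=0$. Put $V=(G+\lambda)^{-1/2}X$ and $\Phi=((G+\lambda)^{-1/2}\psi_m)_m$. Then $E(\|V\|^2\mid Z=z)=\|\Phi(z)\|^2$, while $\|\Phi\|_{L^2}^2=\mathcal N$ and $\|\Phi\|_{H^u}^2\le C/\lambda$. Sobolev interpolation gives
$$L:=\sup_z\|\Phi(z)\|^2\le C\|\Phi\|_{L^2}\|\Phi\|_{H^1}\le C\mathcal N^{1-1/(2u)}\lambda^{-1/(2u)}=o(n/\log n).$$

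A normal variable $N$ with any mean satisfies $EN^4\le3(EN^2)^2$. Conditioning on $Z$ and applying the Cauchy–Schwarz and Markov inequalities, we obtain for unit vectors $x$
$$E\big[\langle x,V\rangle^2\,1\{\|V\|^2>48L\}\big]\le(3/48)^{1/2}E\langle x,V\rangle^2\le\tfrac14 .$$
Applying (i) to the vectors $V_i1\{\|V_i\|^2\le48L\}$ now yields
$$n^{-1}\sum_iV_i\otimes V_i\succeq E(V\otimes V)-\tfrac14-o_p(1).$$
The sample mean satisfies $E\|\bar V\|^2=\mathcal N/n\le L/n\to0$. Hence the hypothesis of Lemma 2 holds with probability tending to one.

Let $R=h_\lambda+\epsilon$. Then
$$(G+\lambda)^{-1/2}(\hat C_{XY}-\hat Gb_\lambda)=n^{-1}\sum_iR_iV_i-\bar R\bar V.$$
We have $\|E(RV)\|^2\le\lambda\|b_\lambda\|^2\le\Delta_\lambda$ and $E\bar R^2\le(\Delta_\lambda+\sigma^2)/n$. Conditional normality also gives $E(R^2\|V\|^2)\le3L\Delta_\lambda+\sigma^2\mathcal N$. Thus $D^2=O_p\{\Delta_\lambda+(1+\mathcal N)/n\}$. The last term of (A.2) is at most $(|\bar R|+D\|\bar V\|)^2$, which proves (a).

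(b) Lemma 2 applies with probability tending to one, and
$$\hat C_{XY}-\hat Gb_\lambda=\lambda b_\lambda+o_p\{\lambda(1+\|b_\lambda\|)\}.$$
Hence $D=O_p\{\sqrt\lambda(1+\|b_\lambda\|)\}$ and $\|\hat b\|=O_p(1+\|b_\lambda\|)$, and (A.2) gives the bound.

Sample moments have errors $O_p(n^{-1/2})$. Under [A2], the functions $EX(s)$, $E\{YX(s)\}$ and $E\{X(s)X(t)\}$ are $\gamma$-Hölder. Their histogram estimates have bias $O(Q^{-\gamma})$ and integrated variance $O(Q^2/n)$, so the errors are $O_p(n^{-\gamma/(2\gamma+2)})$. These bounds are uniform because $EY^4$ is bounded on $\mathcal F_\nu$. ∎

Under [A4] we use three standard properties of $W$.

- Its covariance eigenvalues satisfy $\rho_m\asymp m^{-2r}$.
- For $g\in L^2(P)$, we have $\|E(gW)\|_{H^r}\le C\|g\|_P$.
- For $\varphi\in H^r$, there is a variable $\xi(\varphi)$ in the closed linear span of $W$, linear in $\varphi$, with $E\{\xi(\varphi)W\}=\varphi$ and $\|\xi(\varphi)\|_P\le C\|\varphi\|_{H^r}$.

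For $h\in L^2(P)$, define
$$F(w,s)=E\{he^{Zw}W(s)\}=\sum_{j\ge0}c_j(s)\frac{w^j}{j!},\qquad c_j=E(hZ^jW).$$
Since $\|c_j\|_{H^r}\le C\|h\|_P$, the map $w\mapsto F(w,\cdot)$ is entire with values in $H^r$. Moreover,
$$E\{Z^khX(s)\}=\partial_w^kF(a(s),s). \tag{A.3}$$

**Lemma 3.** *Under [A4] and [A5], there is $C$ such that, for all $k\ge0$ and $\|h\|_P\le1$,*
$$\|E(Z^khX)\|\le C\|E(hX)\|^{\theta^k}.$$

*Proof.* It suffices to prove the case $k=1$ with a constant $C_0\ge1$. Applying that case to $h,Zh,Z^2h,\dots$ gives the claim with $C=C_0^{1/(1-\theta)}$.

Fix an integer $i_0\ge r/\tau$. Let $\mathcal P$ be the space of polynomials in $(w,s)$ of degree less than $i_0$ in $w$ and less than $r$ in $s$. Write $\|\cdot\|_I$ for the $L^2(I)$ norm. We first show that, for $P\in\mathcal P$ and $I=[s_0,s_0+\ell]\subset[0,1]$,
$$\|\partial_wP(a(\cdot),\cdot)\|_I\le C\ell^{-\tau}\|P(a(\cdot),\cdot)\|_I. \tag{A.4}$$

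Let $\mathcal K$ be the set of continuous functions on $[0,1]$ that vanish at zero and satisfy [A5] with the same constants as $a$. By the Arzelà–Ascoli theorem, $\mathcal K$ is compact. It contains every rescaled profile $y\mapsto\ell^{-\tau}\{a(s_0+\ell y)-a(s_0)\}$.

No nonzero polynomial vanishes on the graph of a function $\tilde a\in\mathcal K$. Otherwise, take such a polynomial of minimal degree in $w$. This degree is positive, so by minimality the $w$-derivative is nonzero at some point of the graph. The implicit function theorem then makes $\tilde a$ continuously differentiable on an interval, contrary to [A5].

Consequently, $\|P(\tilde a(\cdot),\cdot)\|$ has a positive minimum over $\tilde a\in\mathcal K$ and $P$ in the unit sphere of $\mathcal P$. On the same set $\|\partial_wP(\tilde a(\cdot),\cdot)\|$ is bounded. Rescaling proves (A.4).

Next put
$$\Omega=1+\sum_{j\ge0}\|a\|_\infty^j\big(|c_j^{(r)}|+|c_{j+1}^{(r)}|\big)/j!.$$
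Then $\|\Omega\|\le C$, and $\Omega$ dominates $|\partial_s^rF|$ and $|\partial_s^r\partial_wF|$ for $|w|\le\|a\|_\infty$. Let $P\in\mathcal P$ be the Taylor polynomial of $F$ at $(a(s_0),s_0)$. We expand first in $s$ and then in $w$.

The $s$-remainders of both $F$ and $\partial_wF$ are at most $\ell^{r-1}\int_I\Omega\le\ell^{r-1/2}\|\Omega\|_I$. Since $H^r$ embeds in $C^{r-1}$ and $|a(s)-a(s_0)|\le C\ell^\tau$, the $w$-remainders on the graph are at most $C\ell^{i_0\tau}$ and $C\ell^{(i_0-1)\tau}$, respectively. With $g_0=E(hX)$ and $g_1=E(ZhX)$, identity (A.3) gives
$$\|g_0-P(a(\cdot),\cdot)\|_I\le C\ell^r\|\Omega\|_I,\qquad \|g_1-\partial_wP(a(\cdot),\cdot)\|_I\le C\ell^{r-\tau}\|\Omega\|_I.$$

Combine these bounds with (A.4), square, and sum over a partition of $[0,1]$ into intervals of length $\ell$. This yields
$$\|g_1\|\le C(\ell^{-\tau}\|g_0\|+\ell^{r-\tau})\qquad\text{whenever }1/\ell\in\mathbb N.$$
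If $0<\|g_0\|\le1$, choose $1/\ell=\lceil\|g_0\|^{-1/r}\rceil$ to obtain $\|g_1\|\le C\|g_0\|^\theta$. If $g_0=0$, let $\ell\to0$. If $\|g_0\|>1$, use $\|g_1\|\le C$. ∎

The next lemma supplies the functions which show that the exponent $\theta^k$ cannot be improved.

**Lemma 4.** *Under [A5], there is $B\ge1$ with the following property. For every $t\in(0,1]$ there are functions $q_0\equiv t,q_1,q_2,\dots$ such that, with*
$$F_k(w,s)=\sum_{j=0}^kq_{k-j}(s)\frac{w^j}{j!},\qquad t_k=t^{\theta^{-k}},$$
*we have $\|q_k\|_{C^r}\le B^k$ and $\sup_s|F_k(a(s),s)|\le B^kt_k$ for all $k\ge0$.*

*Proof.* Extend $a$ to $\mathbb R$ by its endpoint values. We construct the $q_k$ on $\mathbb R$ by induction, the case $k=0$ being immediate. The constants below do not depend on $k$, $t$ or $B$.

Given $q_0,\dots,q_{k-1}$, put
$$\Phi(w,s)=\sum_{j=1}^kq_{k-j}(s)\frac{w^j}{j!},\qquad v(s)=\Phi(a(s),s),\qquad \ell=t_k^{1/r}.$$
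Fix $s$ and let $g=\Phi(a(s),\cdot)$, so that $\|g\|_{C^r}\le CB^{k-1}$. Note that $\partial_w^j\Phi=F_{k-j}$ for $1\le j\le k$. For $|y-s|\le\ell$, expansion about $w=a(y)$ gives
$$|g(y)-v(y)|\le\sum_{j=1}^kB^{k-j}t_{k-j}\frac{(C\ell^\tau)^j}{j!}\le CB^{k-1}\ell^r. \tag{A.5}$$
Here we used $t_{k-j}\ell^{j\tau}=t_k^{\theta^j+j(1-\theta)}\le t_k$, which follows from Bernoulli's inequality.

Let $K$ be a smooth kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,r-1$. Put $K_\ell=\ell^{-1}K(\cdot/\ell)$ and $q_k=-K_\ell*v$. For $0\le i\le r$,
$$-q_k^{(i)}(s)=(K_\ell*g^{(i)})(s)+\{K_\ell^{(i)}*(v-g)\}(s),$$
which is bounded by $CB^{k-1}$ in view of (A.5). Since $v(s)=g(s)$, we also have
$$|F_k(a(s),s)|\le|g(s)-(K_\ell*g)(s)|+|\{K_\ell*(v-g)\}(s)|\le CB^{k-1}t_k.$$
Any sufficiently large $B$ closes the induction. ∎

**Proof of Theorem 1.** *Step 1: coordinates.* Enumerate the pairs $(m,j)$ by $i=1,2,\dots$ in increasing order of $(m+1)^2j$. For an integer $T$, the number of pairs with $(m+1)^2j\le T$ lies between $T$ and $2T$. Hence $i\asymp(m+1)^2j$, and $d_i:=\{(m+1)^2j\}^{-p}\asymp i^{-p}$. The variables $\omega_i=\zeta_me_j(Z)$ satisfy
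$$E\Big\|\sum_i\omega_iy_i\Big\|^2\le\sum_i\|y_i\|^2 \tag{A.6}$$
for real or Hilbert-valued coefficients $y_i$.

Extend each $\psi_m^0$ to a 2-periodic function by a bounded Sobolev extension operator. Then
$$X=\sum_i\omega_ix_i,\qquad x_i=x_i^0+\delta d_i\sum_ll^{-p}\eta_{il}\phi_l,\qquad \sum_ii^{4p}\|x_i^0\|^2<\infty.$$
The sum $\sum_ii^{2p-2}\|x_i\|^2$ has finite expectation over $\eta$, so it is almost surely finite. In particular, $\Psi\in H^{p-1}$.

For $f\in\mathcal F_\nu$, write $f=\sum_m\zeta_mg_m(Z)$, where $g_m=\langle\beta,\psi_m\rangle+\alpha1\{m=0\}$. The Sobolev product inequality gives $\|g_m\|_{H^\nu}\le C\|\psi_m\|_{H^\nu}+1\{m=0\}$. Extending the $g_m$ periodically, we obtain $f=\sum_if_i\omega_i$ with
$$\sum_ii^{2\nu}f_i^2\le C\sum_m(m+1)^{4\nu}\|g_m\|_{H^\nu}^2\le C\Big(1+\sum_ii^{2\nu}\|x_i\|^2\Big)\le C. \tag{A.7}$$

*Step 2: an event of probability one.* For an integer $J$ and $v\in\mathbb R^{5J}$, put $b(v)=\sum_{l\le5J}l^pv_l\phi_l$. Choose a deterministic subspace $\mathcal V_J$ of dimension $4J$ on which $b(v)$ is orthogonal to $x_1^0,\dots,x_J^0$. Let $I_k=\{kJ+1,\dots,(k+1)J\}$. The map
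$$T_k:\mathcal V_J\to\mathbb R^J,\qquad T_kv=\Big(\sum_{l\le5J}\eta_{il}v_l\Big)_{i\in I_k},$$
is a $J\times4J$ standard Gaussian matrix in orthonormal coordinates. By (ii), the bounds
$$s_{\min}(T_0)\ge\tfrac12\sqrt J,\qquad \|T_k\|\le4\sqrt{kJ},\qquad \sum_{i\in I_k,\,l\in I_{k'}}\eta_{il}^2\le9kk'J^2 \tag{A.8}$$
fail with probabilities at most $e^{-J/8}$, $e^{-kJ/2}$ and $e^{-kk'J/2}$, for $k,k'\ge1$. For the last bound, the sum is at most $J$ times the squared operator norm of the block. By the Borel–Cantelli lemma, almost surely (A.8) holds for all large $J$ and all $k,k'\ge1$. Fix such a design, and put $J=\lceil\lambda^{-1/(4p-1)}\rceil$.

*Step 3: approximation.* By (A.7) and (A.8), there is $v\in\mathcal V_J$ with
$$T_0v=\big(f_i/(\delta d_i)\big)_{i\le J},\qquad |v|\le CJ^{p-\nu-1/2}.$$
Then $b=b(v)$ satisfies $\langle b,x_i\rangle=f_i$ for $i\le J$, and $\|b\|^2\le CJ^{4p-2\nu-1}$. By (A.6),
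$$\begin{aligned}\|f-\langle b,X\rangle\|_P^2&\le3\sum_{i>J}f_i^2+3\|b\|^2\sum_{i>J}\|x_i^0\|^2+C\sum_{k\ge1}(kJ)^{-2p}|T_kv|^2\\&\le C\big(J^{-2\nu}+J^{-4p}\|b\|^2+J^{1-2p}|v|^2\big)\le CJ^{-2\nu}.\end{aligned}$$
Since also $\lambda\|b\|^2\le CJ^{-2\nu}$, we get $\Delta_\lambda(f)\le CJ^{-2\nu}$ uniformly on $\mathcal F_\nu$. Every $f$ in [A1] is an $L^2(P)$ limit of multiples of members of $\mathcal F_\nu$, because $\|f\|_P\le\|\alpha\|_{L^2}+C\|\beta\|_{L^2}$. This proves (a), and (d) follows from Proposition 1(b).

*Step 4: variance.* Let $\Pi$ project onto the orthogonal complement of $x_1,\dots,x_J,\phi_1,\dots,\phi_J$. By (A.6) and (A.8),
$$E\|\Pi X\|^2\le2\sum_{i>J}\|x_i^0\|^2+C\sum_{i,l>J}(il)^{-2p}\eta_{il}^2\le CJ^{2-4p}.$$
Thus (A.1) gives $\mathcal N(\lambda)\le CJ$. With $u=p-1$,
$$\mathcal N^{1-1/(2u)}\lambda^{-1/(2u)}\le CJ^{3+1/(p-1)}\le CJ^{7/2}.$$
For the threshold in (b) we have $n\asymp J^{2\nu+1}\ge J^5$. Proposition 1(a) therefore applies and gives $\mathrm{MSPE}=O_p(J^{-2\nu}+J/n)$, which is (b).

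*Step 5: lower bound.* Take $\beta=0$. The trajectories can then be simulated from the covariates and carry no further information about $\alpha$. Averaging a predictor over $X^*$ given $Z^*$ does not increase its error. Hence (c) follows from (iii). ∎

**Proof of Theorem 2.** (a) Let $\varphi$ be smooth with compact support in $I$, and let $g\in L^2[0,1]$ have integral zero. The map $z\mapsto e^{-za}\varphi$ is continuous into $H^r$, so $h=g(Z)\xi(e^{-Za}\varphi)$ defines a centred element of $L^2(P)$. It satisfies
$$E(hX)=\varphi\int_0^1g=0,\qquad E(hf)=\iint g(z)\varphi(s)\beta(z,s)\,ds\,dz.$$
If $\Delta_0(f)=0$, the first identity forces the last integral to vanish for all such $g$ and $\varphi$. This is the assertion.

(b) Let $h\in L^2(P)$ satisfy $E(hX)=0$. By (A.3) and continuity, $F(a(s),s)=0$ for all $s$. Suppose that $\partial_wF(a(s_1),s_1)\ne0$ for some $s_1$. By Rouché's theorem there are a small circle $\Gamma$ about $a(s_1)$ and an interval $I$ containing $s_1$ such that $|F|\ge c$ on $\Gamma\times I$ and $F(\cdot,s)$ has exactly one zero inside $\Gamma$ for $s\in I$. After shrinking $I$, continuity of $a$ identifies this zero as $a(s)$. Therefore
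$$a(s)=\frac1{2\pi\mathrm i}\oint_\Gamma w\,\frac{\partial_wF(w,s)}{F(w,s)}\,dw,\qquad s\in I.$$
The space $H^r(I)$ is a Banach algebra in which functions bounded away from zero are invertible. The integrand is thus a continuous $H^r(I)$-valued function of $w$. This gives $a\in H^r(I)$, a contradiction.

Hence $E(ZhX)=0$, and by induction $E(Z^khX)=0$ for all $k$. Polynomial slopes are dense, so $E(hf)=0$. It follows that $f$ lies in the closure of $\{\langle b,X\rangle:b\in\mathbb H\}$. ∎

**Proof of Theorem 3.** *Upper bounds.* By Lemma 1 there is a centred $h$ with $\|h\|_P\le1$, $\|E(hX)\|\le\sqrt\lambda$ and $\Delta_\lambda(f)^{1/2}=E(fh)$. For a polynomial slope and $\lambda\le1$, Lemma 3 gives
$$E(fh)=\sum_{j\le k}\langle\beta_j,E(Z^jhX)\rangle\le C\lambda^{\theta^k/2}\sum_{j\le k}\|\beta_j\|.$$
This is the upper bound in (a).

For $f\in\mathcal F_\nu^0$, project $\beta$ onto polynomials of degree $k$. The absolute coefficients of the $j$th orthonormal Legendre polynomial on $[0,1]$ sum to at most $\sqrt{2j+1}\,8^j$. The projection therefore has $\sum_j\|\beta_j\|\le C^k$, and (iv) yields
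$$\Delta_\lambda(f)^{1/2}\le Ck^{-\nu}+C^k\lambda^{\theta^k/2}.$$
Take $k=\lfloor\log\log(1/\lambda)/\{2\log(1/\theta)\}\rfloor$. Then $C^k$ is at most a power of $\log(1/\lambda)$, whereas $\lambda^{\theta^k}\le\exp\{-\sqrt{\log(1/\lambda)}\}$. The second term is negligible, which gives the upper bound in (b).

*Test variables.* Take the functions $q_j$ of Lemma 4, a smooth function $\varphi$ and an integer $A\ge1$. Put
$$\chi(z)=\sin^{2k}(\pi Az),\qquad \Lambda(w)=\int_0^1\chi(z)e^{zw}\,dz,\qquad h=\sum_{j=0}^k\frac{(-1)^j}{j!}\chi^{(j)}(Z)\,\xi(\varphi q_{k-j}).$$
Then $Eh=0$. Integration by parts produces no boundary terms and gives
$$E\{he^{Zw}W(s)\}=\varphi(s)\Lambda(w)F_k(w,s). \tag{A.9}$$
By (A.3) and Lemma 4,
$$\|E(hX)\|\le e^{\|a\|_\infty}\|\varphi\|B^kt_k. \tag{A.10}$$

*Lower bound in (a).* Here constants may depend on $k$ and $\beta$. Take $A=1$ and $t=\lambda^{\theta^k/2}$, so that $t_k=\sqrt\lambda$. Since $\Lambda(a)>0$, we can choose $\varphi$ with $\langle\beta_k,\varphi\Lambda(a)\rangle\ne0$.

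Differentiate (A.9) up to $k$ times in $w$, using $\partial_wF_j=F_{j-1}$. On the graph of $a$, each $F_j$ with $j\ge1$ is $O(t^{1/\theta})$, while $F_0=t$ appears only in the $k$th derivative. Hence (A.3) gives
$$E(fh)=t\langle\beta_k,\varphi\Lambda(a)\rangle+O(t^{1/\theta}).$$
Moreover $\|h\|_P\le C$, and $\|E(hX)\|\le C\sqrt\lambda$ by (A.10). Lemma 1 gives $\Delta_\lambda(f)\ge ct^2=c\lambda^{\theta^k}$ for small $\lambda$.

*Lower bound in (b).* Now constants do not depend on $k$. Take $t=1/2$ and $\varphi\equiv1$. Let $k$ be the least positive integer with $B^k2^{-\theta^{-k}}\le\sqrt\lambda$, so that $k=O\{\log\log(1/\lambda)\}$.

The function $\chi$ is a trigonometric polynomial whose highest frequency $2\pi Ak$ has a coefficient of modulus $4^{-k}$. Thus $\|\chi^{(k)}\|\ge(Ak)^k$, and $N_k:=\|\chi^{(k)}\|/k!\ge1$. Parseval's identity and Hölder's inequality give
$$\|\chi^{(k-j)}\|\le\|\chi\|^{j/k}\|\chi^{(k)}\|^{1-j/k}\le(Ak)^{-j}\|\chi^{(k)}\|,$$
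so $\|\chi^{(k-j)}\|/(k-j)!\le A^{-j}N_k$. With $g=(-1)^k\chi^{(k)}/\|\chi^{(k)}\|$, it follows that
$$h=N_k\{\tfrac12g(Z)\xi(1)+h'\},\qquad \|h'\|_P\le C\sum_{j\ge1}(B/A)^j,$$
where $C$ does not depend on $A$.

Let $\tilde f=g(Z)\int_0^1W(s)\,ds$. Then $\|\tilde f\|_P\le C$ and $E\{\tilde fg(Z)\xi(1)\}=1$. We can therefore fix $A$, independently of $k$, so that $E(\tilde fh)\ge N_k/4$ and $\|h\|_P\le CN_k$. By Lemma 1 and (A.10), $\Delta_\lambda(\tilde f)\ge c$.

The slope of $\tilde f$ is $g(z)e^{-za(s)}$. Its $H^\nu$ norm is at most $Ck^\nu$, because $\|g^{(i)}\|\le(2\pi Ak)^i$. Hence $f=\tilde f/(Ck^\nu)$ belongs to $\mathcal F_\nu^0$ and satisfies $\Delta_\lambda(f)\ge ck^{-2\nu}$. ∎

**Proof of Theorem 4.** (a) Let $v_m$ be the covariance eigenfunctions of $W$. Let $\Pi$ project onto the orthogonal complement of $\{a^jv_m:j\ge0,\ 1\le m\le2^{-j}J\}$, a set of at most $2J$ functions. Expanding $e^{Za}$ and using $\sum_{m>x}\rho_m\le Cx^{1-2r}$ for $x>0$, we get
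$$(E\|\Pi X\|^2)^{1/2}\le C\sum_{j\ge0}\frac{\|a\|_\infty^j}{j!}(2^{-j}J)^{1/2-r}\le CJ^{1/2-r}.$$
Taking $J\asymp\lambda^{-1/(2r)}$ in (A.1) gives $\mathcal N(\lambda)\le C\lambda^{-1/(2r)}$. For the stated threshold, $\mathcal N/n$ decays polynomially. Since $\Psi\in H^u$ for every $u$, Proposition 1(a) applies with $u$ large. Together with Theorem 3(a), it gives the result.

(b) Combine Proposition 1(b) with Theorem 3(b).

(c) Put $R_n=\exp\{(\log n)^2\}$. By Theorem 3(b) there is $f_n\in\mathcal F^0_\nu$ with $\Delta_{R_n^{-3}}(f_n)\ge2c(\log\log n)^{-2\nu}$. For large $n$, every affine predictor with $\|b\|\le R_n$ then has error at least
$$\Delta_{R_n^{-3}}(f_n)-R_n^{-1}\ge c(\log\log n)^{-2\nu}.$$
This covers the estimators in (b), since $\|\hat b\|\le\|\hat C_{XY}\|/\lambda$ and $\|\hat C_{XY}\|=O_p(1)$.

It remains to treat arbitrary thresholds with fully observed trajectories. The $n$th eigenvalue of the conditional covariance of $X$ is at least $cn^{-2r}$ for every $z$. Condition on $Z_i$ and on the other $n-1$ trajectories. There is then a unit vector orthogonal to those trajectories along which $X_i$ is normal with variance at least $cn^{-2r}$. So the distance from $X_i$ to their span is below $n^{-r-2}$ with probability $O(n^{-2})$.

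By a union bound, with probability tending to one,
$$\Big\|\sum_iy_iX_i\Big\|^2\ge n^{-2r-4}\max_iy_i^2\ge n^{-2r-5}|y|^2\qquad\text{for all }y\in\mathbb R^n.$$
Restricting to $\sum_iy_i=0$ shows that all nonzero eigenvalues of $\hat G$ are at least $n^{-2r-6}$. Hence, with probability tending to one, $\|\hat b\|\le n^{2r+6}\|\hat C_{XY}\|\le R_n$ for every $\lambda>0$. ∎
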